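\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumptions}[theorem]{Assumptions}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathcal Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\mathfrak d}
\newcommand{\ff}{\mathfrak f}
\newcommand{\fs}{\mathfrak s}
\newcommand{\ft}{\mathfrak t}
\newcommand{\eps}{\varepsilon}
\newcommand{\BUC}{\mathrm{BUC}}

\title{Kernel Equivalence and Poisson Approximation\\ for Controlled Hawkes Jump-Diffusion Systems}
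\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when the memory kernel of a Hawkes control problem can be replaced by another kernel, or removed altogether. We treat discounted problems with bounded Lipschitz data and uncontrolled volatility, driven by a subcritical univariate linear Hawkes process with nonnegative kernel, started from rest. One action governs the drift and the baseline intensity, and a separate action governs the damage and the excitation caused by each disaster. We prove that two kernels give close values in all such problems if and only if their normalized mean intensity curves are close. Under a scaling that keeps the mean and variance of the damage bounded, the estimates are of H\"older type in both directions, uniformly in the kernels, in the disaster frequency, and in the branching ratio up to criticality. We deduce an explicit necessary and sufficient condition for uniform Poisson approximation of this class of problems, which does not require small excitation. The jump operator of the approximating Poisson problem solves a nonlinear cascade equation, in which the kernel appears only through its discounted mass.
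\end{abstract}

\section{Introduction}

Catastrophic events arrive in clusters, and marked Hawkes processes are a standard way of bringing this fact into models of growth and environmental risk. The price is paid in the control problem. With Poisson arrivals, the planner solves a Hamilton-Jacobi-Bellman (HJB) equation in the economic variables alone. With an exponential kernel the state gains one variable, and with a general kernel it gains the whole history of disasters. One would therefore like to know which features of the kernel affect the value, and when the memory can be discarded.

Sakhanda and Ricalde-Guerrero \cite{SR} raise the second question for a growth-pollution model with exponential kernel. Assuming an explicit smooth Poisson value function, they obtain an error of order $\eta$ when the excitation is multiplied by a small factor $\eta$. On the first question, Khabou and Talbi \cite{KT} prove continuity of the value for the $L^1$ norm of the kernel and deduce Markov approximations; see also \cite{BMY}, and \cite{LWX} for dynamic programming at fixed excitation. These comparisons rest on the two intensities being close. They do not apply when a kernel of fixed mass concentrates near zero, or when two kernels of different shapes approach criticality. Without control, the fine shape of the kernel is known to disappear in such regimes \cite{JR15,JR16,WXZ,AAS}. Those limit theorems do not imply convergence of values. A planner observes the timing of disasters and can react inside a cluster, so the kernel might matter through the information that it reveals.

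We show that, for the class of problems described in the abstract, only the mean intensity curve of the uncontrolled process matters. The contributions of the paper are the following.
\begin{enumerate}
\item Let $\dd$ be the discounted $L^1$ distance between the normalized mean intensity curves of two kernels. The worst-case difference between their value functions lies between $c\dd^2$ and $C\dd^\theta$, with constants that do not deteriorate at criticality (Theorem~\ref{thm:kernel}).
\item We identify an explicit number $\kappa$ that decides Poisson approximation. A Poisson control problem, which we construct, reproduces the value within $C\kappa^\theta$. In the worst case, no time-homogeneous Markov model on the same state space does better than $c\kappa^4$ (Theorem~\ref{thm:poisson}).
\item We deduce that the exponential specification is accurate for nearly critical kernels with short delays, and that Markov approximations exist whose dimension depends neither on the kernel nor on the branching ratio. For the growth-pollution model with compact actions, bounded excitation and sufficient discounting, we obtain a Poisson limit at every subcritical excitation strength (Corollaries~\ref{cor:markov} and~\ref{cor:growth}).
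\end{enumerate}
The two criteria are exact, but the exponents in the upper and lower bounds do not match. In the smooth small-excitation case, the linear rate of \cite{SR} is better than ours. Signed kernels, controlled volatility, and a single action constrained to enter both the drift and the jumps, all of which are allowed in \cite{KT}, are not covered here.

The proof transfers a control from one model to the other. Both models experience the same disasters in the same order, but at different times. The drift action is delayed and the Brownian motion is advanced, so that the new control does not anticipate. The main estimate shows that the two clocks stay close, whatever the control. Running a point process on its compensator is classical \cite{Kurtz}, and is used for uncontrolled Volterra equations in \cite{AAS}. That the outcome of a cascade does not depend on its timing is familiar from Sellke's construction of epidemics \cite{Sellke}. The clock estimate adapts Kruzhkov's doubling of variables \cite{Kruzhkov}.

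Section~2 describes the model, and Section~3 introduces the quantities attached to a kernel. Section~4 gives the assumptions and the main results. Section~5 compares two Hawkes models, and Section~6 treats the Poisson approximation.

\section{Modelling framework}

The state $X$ takes values in $\R^d$ and follows
\begin{equation}\label{eq:X}
dX_t=b(X_t,\alpha_t)\,dt+\sigma(X_t)\,dW_t+\ell\int_\Z\gamma(X_{t-},\beta_t,\zeta)\,N(dt,d\zeta),\qquad X_0=x.
\end{equation}
The disaster measure $N$ has compensator $\lambda_t\,\nu(d\zeta)\,dt$, where
\begin{equation}\label{eq:lambda}
\lambda_t=n\mu(X_{t-},\alpha_t)+\int_{(0,t)\times\Z}\varphi(t-s)\,a(X_{s-},\beta_s,\zeta)\,N(ds,d\zeta).
\end{equation}
The action $\alpha$ stands for consumption and abatement. The action $\beta$ is the response prepared for the next disaster, chosen before its mark is seen. The function $a$ gives the amount of excitation that a disaster produces, and the kernel $\varphi$ distributes this amount over time.

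The parameter $n>0$ sets the frequency of disasters, $m\in[0,1)$ is an upper bound for the branching ratio, and
$$\ell:=\frac{1-m}{n}.$$
With this choice the expected damage per unit of time stays bounded. For a fixed model, $n$ and $\ell$ are constants that can be absorbed into $\mu$ and $\gamma$. We display them so that one estimate covers rare disasters ($n=1$), frequent small disasters ($n\to\infty$), and the nearly unstable regime of \cite{JR15,JR16} ($m\uparrow1$, with $n$ of order $(1-m)^{-1}$).

The growth-pollution model of \cite{SR}, written with a general kernel, is the case $X=(K,P)$, $n=1$, with no action $\beta$:
\begin{equation}\label{eq:growth}
\begin{aligned}
dK_t&=b^{\rm cap}(K_t,P_t,\alpha_t)\,dt-\int_\Z\bigl(1-\omega(K_{t-},P_t,\zeta)\bigr)K_{t-}\,N(dt,d\zeta),\\
dP_t&=b^{\rm pol}(K_t,P_t,\alpha_t)\,dt+\sigma_0P_t\,dW_t,\\
\lambda_t&=\mu(P_t)+\int_{(0,t)\times\Z}\varphi(t-s)a(\zeta)\,N(ds,d\zeta).
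\end{aligned}
\end{equation}

\section{Preliminaries}

\subsection{Basic concepts and notation}

The mark space $\Z$ is Polish and $\nu$ is a probability measure on it. The discount rate $\rho>0$ is fixed. We write $\BUC$ for the bounded uniformly continuous functions on $\R^d$, and $\widehat f(s)=\int_0^\infty e^{-st}f(t)\,dt$. A \emph{kernel} is a Borel function $\varphi:\R_{\ge0}\to\R_{\ge0}$ with $\int\varphi\le1$. No regularity, monotonicity or moment condition is imposed on it. Cumulative processes are set to zero at negative times, including $-\infty$.

\subsection{Poisson embedding}

A \emph{basis} is a filtered probability space satisfying the usual conditions. It carries a $d$-dimensional $\mathbb F$-Brownian motion $W$ and an $\mathbb F$-Poisson random measure $M$ on $\R_{\ge0}\times\Z\times\R_{\ge0}$ with intensity $dt\,\nu(d\zeta)\,du$. Then $W$ and $M$ are independent, and their joint increments after time $t$ are independent of $\mathcal F_t$; see \cite[Section~II.6]{IW}. The \emph{thinning} of $M$ by a predictable process $\lambda\ge0$ is
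$$N(dt,d\zeta)=\int_{\R_{\ge0}}\one_{\{u\le\lambda_t\}}\,M(dt,d\zeta,du).$$

We also use the converse, which is standard \cite{BM}. Suppose that a filtered space carries a Brownian motion and a nonexplosive marked point process with compensator $\lambda_t\nu(d\zeta)dt$. Then it extends to a basis, with the same Brownian motion, on which the point process is the thinning of $M$ by $\lambda$. To obtain $M$, give each point an independent uniform height in $[0,\lambda_t]$, and add the points of an independent Poisson measure that lie above $\lambda$.

\subsection{The response curve of a kernel}

Let $r^{(1)},r^{(2)},\dots$ be independent delays with law $\varphi(r)dr+(1-\int\varphi)\delta_\infty$. Let $G$ be independent of them, with $\PP(G=k)=(1-m)m^k$ for $k\ge0$.

\begin{definition}[Response curve]
We set
$$D_\varphi:=\sum_{k=1}^Gr^{(k)},\qquad F_\varphi(t):=\PP(D_\varphi\le t),\qquad
\pi_\varphi(s):=\E e^{-sD_\varphi}=\frac{1-m}{1-m\widehat\varphi(s)}\quad(\operatorname{Re}s>0).$$
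For two kernels $\varphi,\psi$, we define
$$\dd(\varphi,\psi):=\rho\int_0^\infty e^{-\rho t}|F_\varphi(t)-F_\psi(t)|\,dt,\qquad
\kappa(\varphi):=\pi_\varphi(\rho)-\pi_\varphi(2\rho).$$
\end{definition}

We have $F_\varphi=(1-m)+m\varphi*F_\varphi$ on $\R_{\ge0}$. Thus $F_\varphi$ is the mean intensity of the uncontrolled Hawkes process with baseline $1-m$ and kernel $m\varphi$. In the cluster representation \cite{HO}, $D_\varphi$ is the time separating a typical disaster from the first one of its cluster. For every coupling of $D_\varphi$ and $D_\psi$,
\begin{equation}\label{eq:dcoupling}
|\pi_\varphi(\rho)-\pi_\psi(\rho)|\le\dd(\varphi,\psi)\le\E|e^{-\rho D_\varphi}-e^{-\rho D_\psi}|\le1.
\end{equation}
For fixed $m>0$, convergence in $\dd$ is weak convergence of the delay laws on $[0,\infty]$, as the Laplace transforms show. It is much weaker than convergence in $L^1$.

The number $\kappa$ measures how far $F_\varphi$ is from being constant. For $\chi\in[0,1]$, put
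$$\dd_P(\varphi,\chi):=\rho\int_0^\infty e^{-\rho t}\Bigl|F_\varphi(t)-\frac{1-m}{1-m\chi}\Bigr|\,dt.$$
If $T,T'$ are independent exponential times of rate $\rho$, then $\pi_\varphi(\rho)=\E F_\varphi(T)$ and $\pi_\varphi(2\rho)=\E F_\varphi(T\wedge T')$. Since $F_\varphi$ is nondecreasing,
\begin{equation}\label{eq:kappa}
\dd_P\bigl(\varphi,\widehat\varphi(\rho)\bigr)=\E|F_\varphi(T)-\E F_\varphi(T')|\le\E|F_\varphi(T)-F_\varphi(T')|=2\kappa(\varphi).
\end{equation}

\section{Controlled Hawkes model and main results}

The action sets $\mathfrak a$ and $\mathfrak b$ are compact metric spaces. We use the weak formulation of the control problem.

\begin{definition}[Admissible controls]
An admissible control consists of a basis and of predictable processes $\alpha,\beta$ with values in $\mathfrak a,\mathfrak b$. Its state solves \eqref{eq:X}--\eqref{eq:lambda}, with $N$ the thinning of $M$ by $\lambda$. We set
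$$J^\varphi(x;\alpha,\beta):=\E\int_0^\infty e^{-\rho t}U(X_t,\alpha_t)\,dt,\qquad V^\varphi(x):=\sup J^\varphi(x;\alpha,\beta),$$
where the supremum is over all admissible controls.
\end{definition}

\begin{assumptions}\label{ass}
All coefficients are Borel, and continuous in the actions. For some $L\ge1$:
\begin{enumerate}
\item[(A1)] \textbf{On the coefficients:} $b,\sigma,\gamma,\mu,U$ are bounded by $L$ and $L$-Lipschitz in $x$, uniformly in the other variables, and $\mu\ge0$.
\item[(A2)] \textbf{Subcriticality:} $a\ge0$ and, for all $x,x',\beta$,
$$\int_\Z a(x,\beta,\zeta)\,\nu(d\zeta)\le m,\qquad
\int_\Z|a(x,\beta,\zeta)-a(x',\beta,\zeta)|\,\nu(d\zeta)\le L(1-m)|x-x'|.$$
\item[(A3)] \textbf{On the size of clusters:} $a\le L$ and $n(1-m)\ge1/L$.
\end{enumerate}
\end{assumptions}

Any fixed model with bounded Lipschitz coefficients and $m<1$ satisfies these conditions for $L$ large. Condition (A3) keeps the variance of the damage bounded as $m\uparrow1$. Unless stated otherwise, $c$, $C$ and $\theta$ denote positive constants that depend \emph{only on $L$, $\rho$ and $d$}. In particular, they do not depend on $n$, $m$ or the kernels.

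\begin{theorem}[Equivalence of kernels]\label{thm:kernel}
Let $\varphi,\psi$ be kernels.
\begin{enumerate}
\item \textbf{Sufficiency:} Under Assumptions~\ref{ass},
$$\|V^\varphi-V^\psi\|_\infty\le C\,\dd(\varphi,\psi)^\theta.$$
Under (A1) and (A2) alone, the left side is at most $C/\log(e/\dd(\varphi,\psi))$.
\item \textbf{Necessity:} If $n(1-m)\ge1/L$, there are coefficients on $\R^2$ satisfying Assumptions~\ref{ass} for which
$$|V^\varphi(0)-V^\psi(0)|\ge c\,\dd(\varphi,\psi)^2.$$
\end{enumerate}
\end{theorem}

We next describe the Poisson problem. Fix $\chi\in[0,1]$. Let $\mathfrak B$ be the set of bounded functions on $\R^d\times\R_{\ge0}$ that are uniformly continuous on each strip $\R^d\times[0,z_0]$. For $w\in\mathfrak B$, set
$$Hw(x,z):=\sup_{\beta\in\mathfrak b}\int_\Z w\bigl(x+\ell\gamma(x,\beta,\zeta),\,z+\chi a(x,\beta,\zeta)\bigr)\,\nu(d\zeta).$$
The \emph{cascade equation} with datum $v\in\BUC$, and the associated jump operator, are
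\begin{equation}\label{eq:cascade}
\partial_zw=Hw-w,\qquad w(\cdot,0)=v,\qquad\qquad \mathcal Cv:=Hw(\cdot,0).
\end{equation}
Here $z$ is the excitation not yet spent. During a cascade, calendar time is frozen. In an auxiliary time, $z$ decreases at unit speed and disasters occur at unit rate, each adding $\chi a$ to $z$. The planner adjusts $\beta$ throughout, and receives $v$ when $z$ reaches zero. The problem in which such cascades start at the Poisson intensity $n\mu$ has the HJB equation
\begin{equation}\label{eq:HJB}
\rho v=\sup_{\alpha\in\mathfrak a}\bigl\{U(\cdot,\alpha)+\mathcal L^\alpha v+n\mu(\cdot,\alpha)(\mathcal Cv-v)\bigr\},
\end{equation}
where $\mathcal L^\alpha v=b(\cdot,\alpha)\cdot\nabla v+\frac12\operatorname{tr}(\sigma\sigma^\top\nabla^2v)$. In the definition of a viscosity solution, $\mathcal C$ is applied to the solution itself.

\begin{theorem}[Criterion for Poisson approximation]\label{thm:poisson}
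Under Assumptions~\ref{ass}, the following hold for every kernel $\varphi$ and every $\chi\in[0,1]$.
\begin{enumerate}
\item \textbf{Well-posedness of the Poisson problem:} For each $v\in\BUC$, the cascade equation has a unique solution in $\mathfrak B$. Equation \eqref{eq:HJB} has a unique viscosity solution $V_P^\chi\in\BUC$.
\item \textbf{Approximation property:} $\|V^\varphi-V_P^\chi\|_\infty\le C\,\dd_P(\varphi,\chi)^\theta$. In particular,
$$\bigl\|V^\varphi-V_P^{\widehat\varphi(\rho)}\bigr\|_\infty\le C\,\kappa(\varphi)^\theta.$$
\item \textbf{Necessity:} Take $d=2$, $b=(1,0)$, $\sigma=0$, $\gamma=(0,1)$, $\mu=1$ and $a=m$. For every time-homogeneous Markov process $\Xi$ on $\R^2$ with measurable transition function,
$$\sup_{U}\,\sup_{x}\,\Bigl|V^\varphi(x)-\int_0^\infty e^{-\rho t}\,\E_xU(\Xi_t)\,dt\Bigr|\ge c\,\kappa(\varphi)^4.$$
Here the reward $U$ ranges over the $1$-Lipschitz functions of $x$ bounded by $1$.
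\end{enumerate}
\end{theorem}

\begin{remark}
For the kernel $\varphi(t)=b_0e^{-b_0t}$ of \cite{SR}, with $b_*=(1-m)b_0$,
$$\kappa(\varphi)=\frac{m\rho\,b_*}{(\rho+b_*)(2\rho+b_*)}.$$
Thus $\kappa$ is small exactly when the excitation is small, or when the relaxation rate $b_*$ is far above or far below the discount rate. For any probability density $\varphi$ and fixed $m$, we also have $\dd_P(\delta^{-1}\varphi(\cdot/\delta),1)\to0$ as $\delta\downarrow0$. The values then converge to $V_P^1$. This limit does not depend on $\varphi$, although the planner acts inside the clusters.
\end{remark}

\begin{corollary}[Markovian specifications]\label{cor:markov}
Let Assumptions~\ref{ass} hold.
\begin{enumerate}
\item If $\varphi$ is a probability density with finite second moment, and $\psi$ is the exponential density with the same mean, then
$$\|V^\varphi-V^\psi\|_\infty\le C\Bigl(\frac m{1-m}\int_0^\infty r^2\varphi(r)\,dr\Bigr)^{\theta/2}.$$
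\item For every kernel $\varphi$ and every integer $k\ge1$, there is a kernel $\psi$ whose model is Markovian with $k+1$ additional state variables, and for which $\|V^\varphi-V^\psi\|_\infty\le Ck^{-\theta/4}$.
\end{enumerate}
\end{corollary}

In the scaling of \cite{JR15}, delays with a fixed law are multiplied by $1-m$. The first bound is then of order $(1-m)^{\theta/2}$, while $\|\varphi-\psi\|_{L^1}$ stays constant.

\begin{corollary}[Growth-pollution model]\label{cor:growth}
Consider \eqref{eq:growth} on $[0,\infty)^2$, with $\mathfrak a$ compact, $0\le\omega\le1$, and $a\ge0$ bounded with mean $m<1$. Let $b^{\rm cap},b^{\rm pol},U$ be continuous. Let $b^{\rm cap},b^{\rm pol},\omega$ and $\mu\ge0$ be locally Lipschitz in $(k,p)$, uniformly in $(\alpha,\zeta)$, and suppose that the quadrant is invariant. Suppose that, for some $q\ge1$ and $L_0>0$,
$$b^{\rm cap}+b^{\rm pol}\le L_0(1+k+p),\qquad |U|\le L_0(1+k+p)^q,\qquad \rho>qL_0+\tfrac12q(q-1)\sigma_0^2.$$
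Then, at every initial state, $V^{\varphi_j}-V^{\psi_j}\to0$ whenever $\dd(\varphi_j,\psi_j)\to0$, and $V^{\varphi_j}-V_P^{\chi_j}\to0$ whenever $\dd_P(\varphi_j,\chi_j)\to0$. Here $V_P^\chi$ is the value of the model in which cascades occur at intensity $\mu(P_t)$.
\end{corollary}

\section{Comparison of Hawkes models}

In this section we prove Theorem~\ref{thm:kernel}. We first show that an approximate solution of the controlled equations is close to an exact one. We then couple the delays of two kernels and use the coupling to synchronize the two disaster clocks. The resulting time change turns a solution for one kernel into an approximate solution for the other.

\subsection{Well-posedness and stability of the Hawkes model}

Write $N_t=N((0,t]\times\Z)$ and
$$A_t:=\int_0^t\lambda_s\,ds,\qquad S_t:=\int_{(0,t]\times\Z}a(X_{s-},\beta_s,\zeta)\,N(ds,d\zeta),\qquad t_R:=\inf\{t:t+\ell A_t\ge R\}.$$
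Integrating \eqref{eq:lambda} gives
\begin{equation}\label{eq:clock}
A_t=n\int_0^t\mu(X_s,\alpha_s)\,ds+\int_0^\infty\varphi(r)S_{t-r}\,dr\le nLt+S_t.
\end{equation}

\begin{lemma}[Nonexplosion and moments]\label{lem:moments}
Under (A1) and (A2), every admissible control has a unique nonexplosive state process, with $\ell\,\E\lambda_t\le LF_\varphi(t)$ for a.e.\ $t$ and $\E e^{-\rho t_R}\le C/R$. If $\mu=1$ and $a=m$, then $\ell\,\E\lambda_t=F_\varphi(t)$ for a.e.\ $t$. If (A3) also holds, then
\begin{equation}\label{eq:moments}
\E e^{-\rho t_R}\le e^{-cR},\qquad \E(\ell N_t)^2\le C(1+t^2).
\end{equation}
\end{lemma}

\begin{proof}
Between disasters, $X$ solves a Lipschitz equation and $\lambda$ is explicit and locally integrable. This determines the solution up to each disaster time $T_k$. By \eqref{eq:clock} and compensation, $\E A_{t\wedge T_k}\le nLt+m\E N_{t\wedge T_k}$, and $\E N_{t\wedge T_k}=\E A_{t\wedge T_k}$. Hence $\ell\,\E N_t\le Lt$, and there is no explosion. The statements on $\E\lambda$ follow by iterating $\E\lambda\le nL+m\varphi*\E\lambda$, or the corresponding equality. Markov's inequality gives
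$$\E e^{-\rho t_R}=\int_0^\infty\rho e^{-\rho t}\,\PP(t+\ell A_t\ge R)\,dt\le C/R.$$

Assume (A3), and set $\vartheta=c_0/n$ with $c_0=\min\{1/(2L^3),\rho/(L+1)\}$. Then $\vartheta L\le1$ and $\vartheta L^2\le(1-m)/2$. Since $\int(e^{\vartheta a}-1)\,d\nu\le\vartheta m+\vartheta^2L^2$, the process $\exp(\vartheta S_t-(\vartheta m+\vartheta^2L^2)A_t)$ is a supermartingale. By \eqref{eq:clock}, for every bounded stopping time $T$,
$$\E\exp\bigl(\tfrac12c_0\ell A_T-c_0LT\bigr)\le1.$$
Taking $T=t_R$, for which $\ell A_T=R-t_R$, gives the first bound in \eqref{eq:moments}. Taking $T=t$ gives $\E(\ell A_t)^2\le C(1+t^2)$. Finally, $\ell^2\,\E(N_t-A_t)^2=\ell^2\,\E A_t\le L^2t$, because $\ell\le L$.
\end{proof}

The next lemma uses the usual thinning coupling \cite{BM,KT}. Running Gronwall's inequality on the clock $t+\ell A_t$ makes the constants independent of $n$ and $m$.

\begin{lemma}[Stability]\label{lem:stability}
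Assume (A1) and (A2). Let $(X,\lambda,N)$ be the solution for an admissible control and a kernel $\varphi$. On the same basis, let $\ft$ be a stopping time, let $\bar X,e$ be c\`adl\`ag and adapted, and let $\bar\mu\ge0$ be predictable. Suppose that on $[0,\ft]$ the measure $\bar N$ is the thinning of $M$ by $\bar\lambda$, and
\begin{align*}
\bar\lambda_t&=n\bar\mu_t+\int_{(0,t)\times\Z}\varphi(t-s)a(\bar X_{s-},\beta_s,\zeta)\,\bar N(ds,d\zeta),\\
\bar X_t&=x+\int_0^tb(\bar X_s,\alpha_s)\,ds+\int_0^t\sigma(\bar X_s)\,dW_s+\ell\int_{(0,t]\times\Z}\gamma(\bar X_{s-},\beta_s,\zeta)\,\bar N(ds,d\zeta)+e_t.
\end{align*}
If $\Theta_t:=t+\ell\int_0^t\bar\lambda_s\,ds$ satisfies $\Theta_\ft\le R$, then
$$\E\sup_{t\le\ft}|X_t-\bar X_t|\le Ce^{CR}\eta,\qquad\text{where}\quad
\eta:=\E\sup_{t\le\ft}|e_t|+\E\int_0^\ft|\bar\mu_t-\mu(\bar X_t,\alpha_t)|\,dt.$$
\end{lemma}

\begin{proof}
We may assume $\eta<\infty$. Put $s_u=\ft\wedge\inf\{t:\Theta_t\ge u\}$ and
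$$f(u)=\E\sup_{t\le s_u}|X_t-\bar X_t|<\infty,\qquad I(u)=\E\int_0^{s_u}|X_t-\bar X_t|\,d\Theta_t\le\int_0^uf(u')\,du'.$$
Points belonging to exactly one of $N,\bar N$ have intensity $|\lambda-\bar\lambda|$, and common points have intensity at most $\bar\lambda$. By (A2) and $\int\varphi\le1$,
\begin{align*}
\E\int_0^{s_u}|\lambda_t-\bar\lambda_t|\,dt\le{}& n\bigl(\eta+LI(u)\bigr)+m\,\E\int_0^{s_u}|\lambda_t-\bar\lambda_t|\,dt\\
&+L(1-m)\,\E\int_0^{s_u}\bar\lambda_t|X_t-\bar X_t|\,dt.
\end{align*}
Dividing by $n$ gives $\ell\,\E\int_0^{s_u}|\lambda_t-\bar\lambda_t|\,dt\le\eta+2LI(u)$. The drift terms, the jump terms and $e$ therefore contribute at most $C(\eta+I(u))$ to $f(u)$. By the Burkholder-Davis-Gundy and Young inequalities, the Brownian terms contribute at most
$$C\,\E\Bigl(\sup_{t\le s_u}|X_t-\bar X_t|\int_0^{s_u}|X_t-\bar X_t|\,dt\Bigr)^{1/2}\le\tfrac12f(u)+CI(u).$$
Gronwall's inequality concludes the proof, since $s_R=\ft$.
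\end{proof}

We record three consequences under Assumptions~\ref{ass}, valid for all $R\ge1$. In each of them, $\bar X$ is an exact solution for modified data and $\ft$ is its time $t_R$. The rewards after $\ft$ are bounded by \eqref{eq:moments}.
\begin{enumerate}
\item[(S1)] Changing the initial state from $x$ to $x'$ changes $J^\varphi$ by at most $C(e^{CR}|x-x'|+e^{-cR})$.
\item[(S2)] Replacing $\mu$ by $\mu\vee\eps$, with $\eps\le1$, changes $V^\varphi$ by at most $C(e^{CR}\eps+e^{-cR})$.
\item[(S3)] Let $V_0$ be the value when $\gamma$ is replaced by $0$, which does not depend on the kernel. Then $\|V^\varphi-V_0\|_\infty\le C(e^{CR}\pi_\varphi(\rho)+e^{-cR})$. Here $e$ is the jump integral, and $\ell\,\E N_R\le L\int_0^RF_\varphi\le Ce^{\rho R}\pi_\varphi(\rho)$.
\end{enumerate}

\subsection{Coupling of the delays}

Let $\varphi_1,\varphi_2$ be kernels. Couple their delays $(r_1,r_2)$ by applying the two quantile functions to one uniform variable. Let $(D_1,D_2)$ be the sum of $G$ independent copies of $(r_1,r_2)$. We write $\E'$ for expectation over these variables, which are independent of everything else, and we set
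$$\pi_i:=\pi_{\varphi_i}(\rho),\qquad \Gamma:=\E'|e^{-\rho D_1}-e^{-\rho D_2}|.$$
The clock estimate requires a coupling that proceeds generation by generation, as this one does. The following lemma shows that it is good as soon as the response curves are close.

\begin{lemma}\label{lem:coupling}
We have $\Gamma\le C\,\dd(\varphi_1,\varphi_2)^{1/10}$.
\end{lemma}

\begin{proof}
Write $\dd=\dd(\varphi_1,\varphi_2)$ and fix $\eps\in(0,1]$. The proof has three steps.
\begin{enumerate}
\item \textit{The smoothed tails are close.} Let $\Lambda_i(t)=\frac m{1-m}\PP(r_i>t)\one_{\{t\ge0\}}$. Then
$$\pi_{\varphi_i}(s)=s\widehat F_{\varphi_i}(s)=\frac1{1+s\widehat\Lambda_i(s)}.$$
For $\operatorname{Re}s=\rho$ we have $|1+s\widehat\Lambda_i(s)|\le1+|s|\widehat\Lambda_i(\rho)\le|s|/(\rho\pi_i)$. Hence
$$|\widehat\Lambda_1(s)-\widehat\Lambda_2(s)|=\frac{|\widehat F_{\varphi_1}(s)-\widehat F_{\varphi_2}(s)|}{|\pi_{\varphi_1}(s)\pi_{\varphi_2}(s)|}\le\frac{C|s|^2\dd}{\pi_1\pi_2}.$$
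Fix a smooth probability density $j$ supported in $(0,1)$, and let $j_\eps=\eps^{-1}j(\cdot/\eps)$. Since $|\widehat{j_\eps}(s)|\le C(1+\eps|s|)^{-4}$, Fourier inversion gives
\begin{equation}\label{eq:smooth}
|(\Lambda_1-\Lambda_2)*j_\eps(t)|\le\frac{Ce^{\rho t}\dd}{\eps^3\pi_1\pi_2}.
\end{equation}

\item \textit{One generation.} Let $g(t)=(1-e^{-\rho t})^2$. We have $(y-y')^2\le|y^2-y'^2|$ for $y,y'\ge0$, and the coupling is monotone. Therefore
$$\mathcal I:=\frac m{1-m}\E'(e^{-\rho r_1}-e^{-\rho r_2})^2\le\frac m{1-m}\E'|g(r_1)-g(r_2)|=\int_0^\infty g'\,|\Lambda_1-\Lambda_2|\,dt.$$
The function $\Lambda_i$ is nonincreasing on $\R_{\ge0}$, while $g'(0)=0$ and $|g''(t)|\le Ce^{-\rho t}$. Thus, for $0\le u\le\eps$,
$$\int_0^\infty g'(t)|\Lambda_i(t)-\Lambda_i(t-u)|\,dt=2\int_0^ug'\Lambda_i\,dt+\int_0^\infty\bigl(g'(t+u)-g'(t)\bigr)\Lambda_i(t)\,dt.$$
This is at most $C\eps\widehat\Lambda_i(\rho)\le C\eps/\pi_i$. Also, $\int_{1/\eps}^\infty g'\Lambda_i\,dt\le Ce^{-\rho/\eps}\Lambda_i(1)\le C\eps/\pi_i$. Using \eqref{eq:smooth} on $[0,1/\eps]$, we obtain
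$$\mathcal I\le\frac{C\dd}{\eps^4\pi_1\pi_2}+C\eps\Bigl(\frac1{\pi_1}+\frac1{\pi_2}\Bigr).$$

\item \textit{All generations.} Let $Q=\frac12(\pi_{\varphi_1}(2\rho)^{-1}+\pi_{\varphi_2}(2\rho)^{-1})$. Summing over $G$ and using $2(1-yy')=(1-y^2)+(1-y'^2)+(y-y')^2$, we find $\E'e^{-\rho(D_1+D_2)}=(Q+\mathcal I/2)^{-1}$. Since $1/Q$ lies between the two numbers $\pi_{\varphi_i}(2\rho)$,
$$\Gamma^2\le\pi_{\varphi_1}(2\rho)+\pi_{\varphi_2}(2\rho)-\frac2{Q+\mathcal I/2}\le|\pi_{\varphi_1}(2\rho)-\pi_{\varphi_2}(2\rho)|+\frac{\mathcal I}{Q^2}.$$
The first term is at most $2\dd$. Moreover $Q\ge\frac12(\pi_1^{-1}+\pi_2^{-1})\ge(\pi_1\pi_2)^{-1/2}\ge1$. Hence $\Gamma^2\le C(\dd\eps^{-4}+\eps)$, and it remains to optimize in $\eps$.\qedhere
\end{enumerate}
\end{proof}

\subsection{Synchronization of the disaster clocks}

Fix $\eps,\Delta\in(0,1]$ and assume $\mu\ge\eps$. Fix an admissible control for the kernel $\varphi_1$, with processes $X,N,A,S$ and disaster times $T_k$. We replay its disasters under the kernel $\varphi_2$, using the delayed baseline
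$$\bar\mu_t:=\eps\quad(t\le\Delta),\qquad\bar\mu_t:=\mu(X_{(t-\Delta)-},\alpha_{t-\Delta})\quad(t>\Delta).$$
Let $B^1_t=n\int_0^t\mu(X_s,\alpha_s)\,ds$, $B^2_t=n\int_0^t\bar\mu_s\,ds$ and $h=\eps\Delta/L$. For $t\ge0$ we have $B^2_t=n\eps(t\wedge\Delta)+B^1_{t-\Delta}$. Since $\eps\le\mu\le L$, it follows that
\begin{equation}\label{eq:B}
B^1_{t-\Delta+h}\le B^2_t\le B^1_t,\qquad t\in\R.
\end{equation}

Define a time change $\tau$, equal to zero for $t\le0$, by
\begin{equation}\label{eq:tau}
A_{\tau(t)}=B^2_t+\int_0^\infty\varphi_2(r)S_{\tau(t-r)}\,dr.
\end{equation}
This equation is solved one disaster at a time. Given $\bar T_l=\tau^{-1}(T_l)$ for $l\le k$, its right side is
$$B^2_t+\sum_{l\le k}(S_{T_l}-S_{T_l-})\int_0^{t-\bar T_l}\varphi_2(r)\,dr$$
from time $\bar T_k$ until it reaches $A_{T_{k+1}}$. Both this function and $A$ are continuous, strictly increasing and unbounded. So $\tau$ is well defined, continuous and strictly increasing up to
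$$\ff:=\inf\{t\ge0:|\tau(t)-t|=\Delta\}.$$
Put $\fs=\tau(\ff)$, with $\fs=\infty$ if $\ff=\infty$, and set $\tau(t)=\fs$ for $t\ge\ff$.

For $s\le\fs$ we have $\tau^{-1}(s)\le s+\Delta$, and $B^2$ on $[0,s+\Delta]$ is $\mathcal F_s$-measurable. The construction up to the original time $s$ therefore uses only the paths on $[0,s]$. Thus $\tau^{-1}(\cdot\wedge\fs)$ is adapted, and $\fs$ and each $\tau(t)$ are $\mathbb F$-stopping times. Moreover $\tau(t)\le t+\Delta$ for $t\ge0$.

The following estimate says that the two clocks rarely separate by $\Delta$.

\begin{proposition}[Synchronization]\label{prop:sync}
Under (A1), (A2) and $\mu\ge\eps$, every admissible control satisfies
$$\E e^{-\rho\ff}\le\frac{C\,\Gamma}{\eps^3\Delta^2\min(\pi_1,\pi_2)}.$$
\end{proposition}

\begin{proof}
We proceed in four steps.
\begin{enumerate}
\item \textit{The stopped clocks.} Let $\tau_1(t)=t^+\wedge\fs$ and $\tau_2=\tau$. Write $A^i_t=A_{\tau_i(t)}$ and $S^i_t=S_{\tau_i(t)}$. Then
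\begin{equation}\label{eq:sub}
A^i_t\le B^i_t+\E'S^i_{t-r_i},\qquad\text{with equality if }\tau_i(t)<\fs.
\end{equation}
Indeed, \eqref{eq:clock} and \eqref{eq:tau} give equality until $\tau_i$ reaches $\fs$. Afterwards the left side is constant and the right side is nondecreasing.

\item \textit{Doubling of the time variable.} Let $\{i,j\}=\{1,2\}$. For $t,s\in[-\infty,\infty)$, set
$$\Omega_{t,s}=\{\tau_i(t)>\tau_j(s)\},\qquad q(t,s)=\E(A^i_t-A^j_s)^+,\qquad g(t,s)=\E\bigl[\one_{\Omega_{t,s}}(B^i_t-B^j_s)\bigr].$$
On $\Omega_{t,s}$ we have $\tau_j(s)<\fs$, so \eqref{eq:sub} is an equality for $A^j_s$. Subtracting gives
$$(A^i_t-A^j_s)^+\le\one_{\Omega_{t,s}}(B^i_t-B^j_s)+\E'(S^i_{t-r_i}-S^j_{s-r_j})^+.$$
For bounded stopping times $T,T'$, compensation on $(T',T]$ and (A2) give $\E(S_T-S_{T'})^+\le m\,\E(A_T-A_{T'})^+$. Hence
$$q(t,s)\le g(t,s)+m\,\E'q(t-r_i,s-r_j).$$
The functions $q$ and $g$ are bounded when their arguments are bounded above. Iterating the inequality, we obtain
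\begin{equation}\label{eq:kato}
0\le(1-m)\,q(t,s)\le\E'g(t-D_i,s-D_j).
\end{equation}

\item \textit{The source term.} Write $s=t+\Delta-h+y$. By \eqref{eq:B}, $B^i_t-B^j_s\le B^1_t-B^1_{t+y}$. Since $\Omega_{t,s}$ is empty for $t\le0$,
\begin{equation}\label{eq:g}
n^{-1}g(t,s)\le L\min(t^+,y^-)-\eps\,y^+\,\PP(\Omega_{t,s}).
\end{equation}
If $\ff<\infty$, one of $\tau_1,\tau_2$ reaches $\fs$ exactly $\Delta$ units of time before the other. Let $\ff_i$ be the time at which $\tau_i$ reaches $\fs$ if it is the earlier one, and let $\ff_i=\infty$ otherwise. Then $e^{-\rho\ff}\le e^{-\rho\ff_1}+e^{-\rho\ff_2}$. The event $\Omega_{t,s}$ occurs whenever $t\ge\ff_i$ and $s<\ff_i+\Delta$. In particular,
\begin{equation}\label{eq:region}
\PP(\Omega_{t,s})\ge\PP(\ff_i\le t\le\ff_i+h/4)\qquad\text{for }y\in[3h/8,5h/8].
\end{equation}

\item \textit{Integration.} Integrate \eqref{eq:kato}, with $s=t+\Delta-h+y$, against $e^{-\rho t}\,dt\,dy$ over $t>0$ and $y\in[h/4,3h/4]$. Insert \eqref{eq:g} and substitute $t+D_i$ for $t$. This produces a factor $e^{-\rho D_i}$, and \eqref{eq:g} is now evaluated at $y+D_i-D_j$ in place of $y$. The event $D_i=\infty$ contributes nothing.

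Since $\int_0^\infty e^{-\rho t}\min(t,u)\,dt=(1-e^{-\rho u})/\rho^2$, the first term of \eqref{eq:g} contributes at most
$$\frac{Lh}{2\rho^2}\,\E'(e^{-\rho D_i}-e^{-\rho D_j})^+\le Ch\Gamma.$$
If $|D_i-D_j|\le h/8$, the values $y+D_i-D_j$ cover $[3h/8,5h/8]$. By \eqref{eq:region}, the second term therefore contributes at most
$$-c\,\eps h^3\;\E e^{-\rho\ff_i}\;\E'\bigl[e^{-\rho D_i};|D_i-D_j|\le h/8\bigr].$$
If $|D_i-D_j|>h/8$, then $|e^{-\rho D_i}-e^{-\rho D_j}|\ge che^{-\rho D_i}$. So the last expectation is at least $\pi_i-C\Gamma/h$. The two contributions have a nonnegative sum, whence
$$\pi_i\,\E e^{-\rho\ff_i}\le\frac{C\Gamma}{\eps h^2}+\frac{C\Gamma}h.$$
Recall that $h=\eps\Delta/L$, and sum over $i$.\qedhere
\end{enumerate}
\end{proof}

\subsection{Transfer of controls}

We now turn the time change into an admissible control for the second kernel. Until time $\ff$, the replay has reached at least the original time $t-\Delta$, so the action $\alpha_{t-\Delta}$ is available. It has not passed $t+\Delta$, so the Brownian increments after $t+\Delta$ are still unused.

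\begin{proposition}[Transfer]\label{prop:transfer}
Under Assumptions~\ref{ass} and $\mu\ge\eps$, for every admissible control and every $R\ge1$,
$$V^{\varphi_2}(x)\ge J^{\varphi_1}(x;\alpha,\beta)-C\bigl(e^{CR}\Delta^{1/4}+e^{-cR}+\E e^{-\rho\ff}\bigr).$$
\end{proposition}

\begin{proof}
We divide the proof into three steps.
\begin{enumerate}
\item \textit{The new basis.} Let $\mathbb G$ be the usual augmentation of $\mathcal F_{\tau(t)}\vee\sigma(W_s:s\le t+\Delta)$. Then $\mathcal G_t\subset\mathcal F_{t+\Delta}$. Define the $\mathbb G$-adapted objects
$$\bar W_t=W_{t+\Delta}-W_\Delta,\qquad\bar X_t=X_{\tau(t)},\qquad\bar N((0,t]\times\cdot)=N((0,\tau(t)]\times\cdot).$$
The process $\tau$ is continuous and $\mathbb G$-adapted, so $\ff$ is a $\mathbb G$-stopping time. Put $\bar\beta_t=\beta_{\tau(t)}$. Put $\bar\alpha_t=\alpha_{t-\Delta}$ for $\Delta<t\le\ff$, and let $\bar\alpha_t$ be a fixed action otherwise.

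If $Y$ is left-continuous and $\mathbb F$-adapted, then $Y_{\tau(t)}$ and
$$Y_{t-\Delta}\one_{\{\Delta<t\le\ff\}}=Y_{(t-\Delta)\wedge\tau(t)}\one_{\{\Delta<t\le\ff\}}$$
are left-continuous and $\mathbb G$-adapted. By a monotone class argument, $\bar\alpha$, $\bar\beta$ and $\bar\mu\one_{[0,\ff]}$ are $\mathbb G$-predictable.

Since $\mathcal G_t\subset\mathcal F_{t+\Delta}$, the process $\bar W$ is a $\mathbb G$-Brownian motion. Let $\mathbb H$ be the usual augmentation of $\mathcal F_s\vee\sigma(W)$. The increments of $M$ after $s$ are independent of $\mathcal F_s\vee\sigma(W)$, so $N$ has the same compensator in $\mathbb H$ as in $\mathbb F$. By optional sampling, for each Borel set $E\subset\Z$,
$$\bar N((0,t]\times E)-\nu(E)A_{\tau(t)}$$
is an $(\mathcal H_{\tau(t)})$-martingale. It is $\mathbb G$-adapted and $\mathcal G_t\subset\mathcal H_{\tau(t)}$, so it is a $\mathbb G$-martingale. By \eqref{eq:tau}, $\bar N$ has $\mathbb G$-compensator $\bar\lambda_t\one_{\{t\le\ff\}}\nu(d\zeta)dt$, where
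$$\bar\lambda_t=n\bar\mu_t+\int_{(0,t)\times\Z}\varphi_2(t-s)a(\bar X_{s-},\bar\beta_s,\zeta)\,\bar N(ds,d\zeta).$$
Extend the space to a basis as in Section~3.2. Then $(\bar\alpha,\bar\beta)$ is an admissible control. Let $X^*$ be its state process for the kernel $\varphi_2$.

\item \textit{The replay is an approximate solution.} Let $\ft=\ff\wedge\inf\{t:t+\ell A_{\tau(t)}\ge R\}\le R$. Since $\tau(t)\le t+\Delta$, we have $\ft\ge\ff\wedge(t_R-\Delta)$. Hence
\begin{equation}\label{eq:tail}
\E e^{-\rho\ft}\le\E e^{-\rho\ff}+Ce^{-cR}.
\end{equation}
The jumps of $\bar X$ are exactly $\ell\gamma(\bar X_{t-},\bar\beta_t,\zeta)$ at the points of $\bar N$. So Lemma~\ref{lem:stability} applies to $X^*$ and $\bar X$, with
$$e_t=\Bigl[\int_0^{\tau(t)}b(X_s,\alpha_s)\,ds-\int_0^tb(\bar X_s,\bar\alpha_s)\,ds\Bigr]+\Bigl[I_{\tau(t)}-\int_0^t\sigma(\bar X_s)\,d\bar W_s\Bigr],$$
where $I_s=\int_0^s\sigma(X_u)\,dW_u$.

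Let $o_t$ be the minimum of $1$ and the oscillation of $X$ on $[(t-\Delta)^+,t+\Delta]$. The continuous part of $X$ has mean square oscillation at most $C\Delta$ on this interval. The jump part has mean total variation at most $C\Delta$, because $\ell\,\E\lambda\le L$. Thus $\E o_t^2\le C\Delta$.

For $t\le\ft$, the first bracket is bounded by $C\Delta+C\int_0^Ro_s\,ds$. The same bound holds for $\int_0^\ft|\bar\mu_s-\mu(\bar X_s,\bar\alpha_s)|\,ds$. The second bracket equals
$$(I_{\tau(t)}-I_{t+\Delta})+I_\Delta+\int_\Delta^{t+\Delta}\bigl(\sigma(X_u)-\sigma(\bar X_{u-\Delta})\bigr)\,dW_u.$$
Cover $[0,R+1]$ by $O(R/\Delta)$ intervals of length $\Delta$. On each, the oscillation of $I$ has fourth moment at most $C\Delta^2$. So the supremum of the first two terms over $t\le\ft$ has mean at most $C(R\Delta)^{1/4}$. In the last term the integrand is $\mathbb F$-adapted, and $\ft+\Delta$ is an $\mathbb F$-stopping time. By Doob's inequality, its supremum has mean at most $C(\E\int_0^Ro_s^2\,ds)^{1/2}$. Altogether $\eta\le CR\Delta^{1/4}$, and
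\begin{equation}\label{eq:close}
\E\sup_{t\le\ft}|X^*_t-\bar X_t|\le Ce^{CR}\Delta^{1/4}.
\end{equation}

\item \textit{The rewards.} For $\Delta<t\le\ft$,
$$|U(X^*_t,\bar\alpha_t)-U(X_{t-\Delta},\alpha_{t-\Delta})|\le L|X^*_t-\bar X_t|+2Lo_t.$$
The shift of time changes the discounted reward by $O(\Delta)$, and the remaining tails are $O(e^{-\rho\ft})$. By \eqref{eq:tail} and \eqref{eq:close}, $J^{\varphi_2}(x;\bar\alpha,\bar\beta)$ differs from $J^{\varphi_1}(x;\alpha,\beta)$ by at most the stated error.\qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kernel}]
Write $\dd=\dd(\varphi,\psi)$, and take $(\varphi_1,\varphi_2)=(\varphi,\psi)$.
\begin{enumerate}
\item \textit{Sufficiency.} Let $\eps\in(0,1]$ satisfy $\dd\le\eps^{130}$. By Lemma~\ref{lem:coupling}, $\Gamma\le C\eps^{13}$. We claim that
\begin{equation}\label{eq:final}
\|V^\varphi-V^\psi\|_\infty\le C(e^{CR}\eps+e^{-cR}),\qquad R\ge1.
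\end{equation}
If $\min(\pi_1,\pi_2)<\eps$, then both numbers are at most $2\eps$ by \eqref{eq:dcoupling}, and (S3) gives the claim. Otherwise, by (S2), we may replace $\mu$ by $\mu\vee\eps$. With $\Delta=\eps^4$, Proposition~\ref{prop:sync} gives $\E e^{-\rho\ff}\le C\eps$. Proposition~\ref{prop:transfer}, applied in both directions, then gives \eqref{eq:final}.

Take $R=1+c'\log(1/\eps)$ with $c'$ small, and let $\eps$ decrease to $\dd^{1/130}$. This yields the H\"older bound. Condition (A3) entered only through $\E e^{-\rho t_R}\le e^{-cR}$. Without it, \eqref{eq:final} holds with $1/R$ in place of $e^{-cR}$, which yields the logarithmic bound.

\item \textit{Necessity.} Let $k(t)=e^{-\rho t}(F_\varphi(t)-F_\psi(t))$, which has total variation at most $4$ on $\R$. For $\eps\in(0,1]$, the function
$$f(t)=\frac12\int_0^{2\eps}\operatorname{sgn}k(t+u)\,du$$
is $1$-Lipschitz and bounded by $\eps$. Since $\|k(\cdot-u)-k\|_{L^1}\le4u$, we have $\int kf\,dt\ge\eps(\dd/\rho-8\eps)$.

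Take $b=(1,0)$, $\sigma=0$, $\gamma(x)=(0,f(x_1))$, $\mu=1$, $a=m$ and $U(x)=\sin x_2$. Start from the origin. By Lemma~\ref{lem:moments}, the second coordinate has mean $\int_0^tfF_\varphi\,ds$ and second moment at most $C\eps^2(1+t^2)$. Since $|\sin y-y|\le y^2$,
$$V^\varphi(0)-V^\psi(0)\ge\frac1\rho\int kf\,dt-C\eps^2\ge\frac{\eps\dd}{\rho^2}-C\eps^2.$$
Choose $\eps$ to be a small multiple of $\dd$.\qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:markov}]
For the first statement, use the same $G$ and independent delays for the two kernels. The means agree, so
$$\E(D_\varphi-D_\psi)^2=\frac m{1-m}\int_0^\infty r^2\varphi(r)\,dr.$$
Apply \eqref{eq:dcoupling} and Theorem~\ref{thm:kernel}.

For the second, let $\delta=k^{-1/2}$. Replace each finite delay $r$ by a sum of independent exponential variables of mean $\delta$, the number of which is Poisson with mean $r/\delta$. Given $D=D_\varphi<\infty$, the new total delay $D'$ has mean $D$ and variance $2\delta D$. Distinguishing $D'\ge D/2$ from $D'<D/2$, and using Chebyshev's inequality in the latter case, we get
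$$\E\bigl[|e^{-\rho D}-e^{-\rho D'}|\bigm|D\bigr]\le\rho e^{-\rho D/2}\sqrt{2\delta D}+8\rho\delta\le C\sqrt\delta.$$
Next, send to infinity every new delay with more than $k$ summands. This changes $e^{-\rho D'}$ by at most $(1+\rho\delta)^{-k}\le\delta/\rho$ in mean. Finally, replace each empty sum by an exponential variable, with mean so small that the further change is at most $\delta$.

The resulting kernel $\psi$ satisfies $\dd(\varphi,\psi)\le Ck^{-1/4}$. It is a nonnegative combination of one exponential density and the Erlang densities of orders $1,\dots,k$ with rate $1/\delta$. The convolutions of these $k+1$ densities with $dS$ solve a closed linear system driven by $S$, and they are the additional state variables.
\end{proof}

\section{Hawkes-Poisson approximation}

This section proves Theorem~\ref{thm:poisson}. By Theorem~\ref{thm:kernel}, it suffices to identify the limit along one convenient family of short kernels, for fixed $n$ and $m$ and without any rate. We use uniform kernels, for which the system returns to rest after each cluster.

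\subsection{Well-posedness of the Poisson model}

\begin{proof}[Proof of Theorem~\ref{thm:poisson}, part 1]
The cascade equation is equivalent to
$$w(x,z)=e^{-z}v(x)+\int_0^ze^{y-z}Hw(x,y)\,dy.$$
The operator $H$ preserves $\mathfrak B$. To see this on the strip of height $z_0$, take a concave modulus of continuity of $w$ on the strip of height $z_0+L$, and apply (A1), (A2) and Jensen's inequality. For any $\bar v\ge\|v\|_\infty$, the right side therefore maps $\{w\in\mathfrak B:\|w\|_\infty\le\bar v\}$ into itself. This set is complete for the norm $\sup e^{-\vartheta z}|w(x,z)|$. For $0<\vartheta\le1/L$, the Lipschitz constant of the map in this norm is at most
$$\frac{1+\vartheta m+\vartheta^2L^2}{1+\vartheta},$$
which is less than $1$ for small $\vartheta$. This gives existence and uniqueness. Comparing Picard iterates shows that $\|w-w'\|_\infty\le\|v-v'\|_\infty$ for two data $v,v'$. Hence $\mathcal C$ is a nonexpansive map of $\BUC$ into itself.

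Let $T_1$ be the first disaster time, before which the kernel plays no role. For $v\in\BUC$, define
$$\mathcal Tv(x):=\sup\E\int_0^{T_1}e^{-\rho t}\bigl[U(X_t,\alpha_t)+n\mu(X_t,\alpha_t)\,\mathcal Cv(X_t)\bigr]\,dt.$$
This is the value of a controlled diffusion killed at rate $n\mu$, with bounded Lipschitz coefficients and a bounded uniformly continuous reward. By the standard theory \cite{FS}, it is the unique viscosity solution $u\in\BUC$ of
$$\rho u=\sup_\alpha\{U+\mathcal L^\alpha u+n\mu(\mathcal Cv-u)\}.$$
The solutions of \eqref{eq:HJB} in $\BUC$ are thus exactly the fixed points of $\mathcal T$. Since
\begin{equation}\label{eq:contraction}
\E\int_0^{T_1}e^{-\rho t}n\mu(X_t,\alpha_t)\,dt=\E e^{-\rho T_1}\le\frac{nL}{\rho+nL}<1,
\end{equation}
the map $\mathcal T$ is a contraction.
\end{proof}

\subsection{Approximation of the value function}

\begin{proposition}[Short uniform kernels]\label{prop:limit}
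Let Assumptions~\ref{ass} hold, and let $\psi_\delta=(\chi/\delta)\one_{[0,\delta]}$. For fixed $n$, $m$, $\chi$ and coefficients, $V^{\psi_\delta}\to V_P^\chi$ uniformly as $\delta\downarrow0$.
\end{proposition}

\begin{proof}
In this proof only, constants may depend on all the fixed data. Let $v=V_P^\chi$, and let $w$ be the corresponding solution of \eqref{eq:cascade}. We divide the proof into three steps.
\begin{enumerate}
\item \textit{Regeneration.} Let $\varrho$ be the first time $t>T_1$ such that $(t-\delta,t]$ contains no disaster. Let $\mathcal N$ be the number of disasters in $[T_1,\varrho]$, so that $\varrho-T_1\le\delta\mathcal N$. On $\{T_1<\infty\}$, write $\E_1$ for expectation given $\mathcal F_{T_1}$. Compensation gives
$$\E_1\mathcal N-1=\E_1\int_{T_1}^\varrho\lambda_t\,dt\le nL\delta\,\E_1\mathcal N+L+m\,\E_1\mathcal N.$$
The same inequality holds after stopping at the $k$-th disaster. Hence $\E_1\mathcal N\le C$ as soon as $nL\delta\le(1-m)/2$.

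At time $\varrho$ the system restarts from rest. By (S1), the reward is uniformly continuous in the initial state, uniformly over controls. The usual conditioning and pasting argument \cite{FS} therefore gives the dynamic programming principle $V^{\psi_\delta}=\mathcal T_\delta V^{\psi_\delta}$, where
$$\mathcal T_\delta u(x):=\sup\E\Bigl[\int_0^\varrho e^{-\rho t}U(X_t,\alpha_t)\,dt+e^{-\rho\varrho}u(X_\varrho)\Bigr].$$
By \eqref{eq:contraction}, $\mathcal T_\delta$ is a contraction, uniformly in $\delta$. Since $v=\mathcal Tv$, it suffices to prove that $\|\mathcal T_\delta v-\mathcal Tv\|_\infty\to0$.

\item \textit{Inside a cluster.} Let
$$Z_t=\chi\int_{(0,t]}\Bigl(1-\frac{t-s}\delta\Bigr)^+dS_s$$
be the unspent excitation. Then $dZ_t=-(\lambda_t-n\mu)\,dt+\chi\,dS_t$ and $Z_\varrho=0$. Also $Z\le L\mathcal N$ up to time $\varrho$.

Fix $z_0\ge L$ and $\eps>0$. Mollifying $w$ in $x$ gives a function $\widetilde w$, with bounded first and second $x$-derivatives, such that $|\widetilde w-w|+|\partial_z\widetilde w-\partial_zw|\le\eps$ for $z\le z_0+L$. By It\^o's formula, the drift of $\widetilde w(X_t,Z_t)$ is
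$$\mathcal L^\alpha\widetilde w+n\mu\,\partial_z\widetilde w+\lambda_t\Bigl(\int_\Z\widetilde w(X_t+\ell\gamma,Z_t+\chi a)\,d\nu-\widetilde w-\partial_z\widetilde w\Bigr).$$
While $Z_t\le z_0$, the first two terms are bounded by a constant $C_{\eps,z_0}$. By \eqref{eq:cascade}, the factor multiplying $\lambda_t$ is at most $3\eps$. It is at least $-4\eps$ if $\beta_t=\beta^\eps(X_{t-},Z_{t-})$, where $\beta^\eps$ is a Borel $\eps$-maximizer in the definition of $Hw$. This feedback is admissible, since the solution is built one disaster at a time.

Stop at $\varrho$, or earlier if $Z$ exceeds $z_0$. The latter event has conditional probability at most $C/z_0$. Step~1 then gives
\begin{equation}\label{eq:inside}
\E_1v(X_\varrho)-w(X_{T_1},Z_{T_1})\le\mathcal R:=C(\eps+1/z_0)+C_{\eps,z_0}\delta
\end{equation}
for every control. Under $\beta^\eps$, the left side is also at least $-\mathcal R$.

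\item \textit{The first disaster.} By compensation,
$$\E\bigl[e^{-\rho T_1}w(X_{T_1},Z_{T_1})\bigr]\le\E\int_0^{T_1}e^{-\rho t}n\mu(X_t,\alpha_t)\,\mathcal Cv(X_t)\,dt,$$
with equality up to $\eps$ under $\beta^\eps$. The right side does not depend on $\beta$. The reward and the discounting over $[T_1,\varrho]$ contribute $O(\delta)$. Together with \eqref{eq:inside}, this yields $\|\mathcal T_\delta v-\mathcal Tv\|_\infty\le\mathcal R+\eps+C\delta$. Let $\delta\downarrow0$, then $\eps\downarrow0$ and $z_0\to\infty$.\qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poisson}, part 2]
For $t>0$, we have $F_{\psi_\delta}(t)\to\E\chi^G=(1-m)/(1-m\chi)$ as $\delta\downarrow0$. Hence $\dd(\varphi,\psi_\delta)\to\dd_P(\varphi,\chi)$. Theorem~\ref{thm:kernel} and Proposition~\ref{prop:limit} give
$$\|V^\varphi-V_P^\chi\|_\infty=\lim_{\delta\downarrow0}\|V^\varphi-V^{\psi_\delta}\|_\infty\le C\,\dd_P(\varphi,\chi)^\theta,$$
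with the uniform constants of Theorem~\ref{thm:kernel}. The bound in terms of $\kappa$ follows from \eqref{eq:kappa}.
\end{proof}

\subsection{Necessity of the criterion}

Every time-homogeneous Markov model satisfies the resolvent identity. We show that the Hawkes values violate this identity unless $\kappa$ is small.

\begin{proof}[Proof of Theorem~\ref{thm:poisson}, part 3]
Let $\eps\in(0,1]$ be an upper bound for the double supremum; if there is none, the claim is clear. We prove that $\kappa\le C\eps^{1/4}$. For $\operatorname{Re}s=\rho$, the resolvent $R_s$ of $\Xi$ satisfies
\begin{equation}\label{eq:resolvent}
\|R_s\|\le1/\rho,\qquad R_s=R_\rho+(\rho-s)R_sR_\rho.
\end{equation}
For $\xi,\vartheta\in[0,1]$, let $f_{\xi,\vartheta}(x)=e^{i\xi x_1+i\vartheta x_2}$. By Lemma~\ref{lem:moments}, uniformly on $\operatorname{Re}s=\rho$,
\begin{equation}\label{eq:expansion}
u_\vartheta(s):=\int_0^\infty e^{-st}\,\E e^{i\vartheta\ell N_t}\,dt=\frac1s+i\vartheta\frac{\pi_\varphi(s)}{s^2}+O(\vartheta^2).
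\end{equation}
The Hawkes state is $x+(t,\ell N_t)$. Testing with the real and imaginary parts of $f_{\xi,\vartheta}/2$, we get, uniformly on $\R^2$,
\begin{equation}\label{eq:eigen}
R_\rho f_{\xi,\vartheta}=u_\vartheta(\rho-i\xi)f_{\xi,\vartheta}+O(\eps).
\end{equation}
The rest of the proof has two steps.
\begin{enumerate}
\item \textit{The first coordinate of $\Xi$ is nearly a clock.} Apply \eqref{eq:resolvent} with $s=\rho+i\xi$ to $f_{\xi,0}$. By \eqref{eq:eigen} and $u_0(\rho-i\xi)=1/(\rho-i\xi)$, we obtain $R_{\rho+i\xi}f_{\xi,0}(0)=1/\rho+O(\eps)$. Consequently,
$$\int_0^\infty e^{-\rho t}\,\E_0\bigl|e^{i\xi\Xi^1_t}-e^{i\xi t}\bigr|^2dt=\frac2\rho-2\operatorname{Re}R_{\rho+i\xi}f_{\xi,0}(0)=O(\eps).$$

\item \textit{The resolvent identity for the second coordinate.} Now let $s=\rho-i\xi$. By Step~1, the Cauchy-Schwarz inequality and \eqref{eq:eigen},
$$R_sf_{0,\vartheta}(0)=R_\rho f_{\xi,\vartheta}(0)+O(\sqrt\eps)=u_\vartheta(s)+O(\sqrt\eps).$$
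Applying \eqref{eq:resolvent} and \eqref{eq:eigen} to $f_{0,\vartheta}$ therefore gives
$$u_\vartheta(s)-u_\vartheta(\rho)-i\xi\,u_\vartheta(\rho)u_\vartheta(s)=O(\sqrt\eps).$$
By \eqref{eq:expansion}, the left side equals $i\vartheta(\pi_\varphi(s)-\pi_\varphi(\rho))/(\rho s)+O(\vartheta^2)$. With $\vartheta=\eps^{1/4}$ we find $|\pi_\varphi(\rho)-\pi_\varphi(\rho-i\xi)|\le C\eps^{1/4}$. Integrate over $\xi\in[0,1]$, and take real and imaginary parts. With $D=D_\varphi$, this gives
$$\E\Bigl[e^{-\rho D}\Bigl(1-\frac{\sin D}D+\frac{1-\cos D}D\Bigr);\,0<D<\infty\Bigr]\le C\eps^{1/4}.$$
The inner parenthesis is at least $c(1\wedge D)$. Since $\kappa(\varphi)=\E[e^{-\rho D}(1-e^{-\rho D})]$, the claim follows.\qedhere
\end{enumerate}
\end{proof}

\subsection{The growth-pollution model}

The coefficients of \eqref{eq:growth} are unbounded. However, disasters can only lower the capital stock, so the model can be localized uniformly in the kernel.

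\begin{proof}[Proof of Corollary~\ref{cor:growth}]
Let $\Phi_t=1+K_t+P_t$ and $\rho_u=uL_0+\frac12u(u-1)\sigma_0^2$. Choose $q'>q$ with $\rho_{q'}<\rho$. The jumps of $\Phi$ are nonpositive. So, for $u\ge1$, the process $e^{-\rho_ut}\Phi_t^u$ is a supermartingale under every control, in every Hawkes model and in every Poisson cascade model.

Fix the initial state, and let $T^R$ be the first time at which $\Phi$ reaches $R>\Phi_0$. Then $\E e^{-\rho T^R}\le(\Phi_0/R)^{q'}$, and
$$\E\int_{T^R}^\infty e^{-\rho t}|U(K_t,P_t,\alpha_t)|\,dt\le\frac{L_0R^q}{\rho-\rho_q}\,\E e^{-\rho T^R}=O(R^{q-q'}).$$
Modify the coefficients outside the triangle $\{k,p\ge0,\ 1+k+p\le R\}$ so that they are bounded and Lipschitz on $\R^2$. Replace $U$ by a function that is Lipschitz in $(k,p)$, bounded by $L_0R^q$, and within $1/R$ of $U$ on the triangle. A cascade that starts in the triangle stays in it. All the values $V^\varphi$ and $V_P^\chi$ therefore change by $O(R^{q-q'}+1/R)$, uniformly in $\varphi$ and $\chi$.

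The modified model satisfies Assumptions~\ref{ass} with $n=1$ and some $L$ depending on $R$ and $m$. In this model $\mathcal Cv$ is the mean of $v$ at the end of a cascade, because $w$ is a bounded martingale along the cascade and the cascade ends almost surely. Iterating $v=\mathcal Tv$ over successive cascades identifies its Poisson value with the solution of \eqref{eq:HJB}. Apply Theorems~\ref{thm:kernel} and~\ref{thm:poisson}, let $j\to\infty$, and then let $R\to\infty$.
\end{proof}

In particular, under the hypotheses of Corollary~\ref{cor:growth}, clusters that are short relative to the discounting horizon can be treated as Poisson shocks at any fixed branching ratio below one. The damage of a single disaster must then be replaced by that of the whole cascade.

\end{document}
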